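# Neural networks as fuzzy logic formulas: lower bounds under injective encodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heiman, Kuusisto and Turunen translate ReLU networks and ReLU-polynomials into fuzzy logics by scaling real values linearly into $[0,1]$. We replace the scaling by an arbitrary injection into $[0,1]^m$, shared by inputs and outputs, with no bound on $m$ and no continuity assumption. We show that a layer of neurons, each with at least two non-zero weights, can be expressed exactly in Pavelka logic on every bounded input range if and only if its weights are algebraic integers. The least $m$ is then the degree of the number field they generate. In particular, no such encoding lets Rational Pavelka logic express the neuron that averages two inputs, which refutes the claimed characterisation of rational-weight networks by that logic. For logics with product, we show that $t+y$ requires formulae of degree $d$ whenever $t$ is a polynomial of degree $d$ and $y$ is a new variable. We also construct a polynomial of degree $d$ that requires degree $d$ even when its inputs and output are encoded separately.

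## 1 Introduction

A neuron receives real numbers, forms an affine combination of them and applies $\mathrm{ReLU}(x)=\max\{0,x\}$. A neural network arranges neurons in layers. If values may also be multiplied with each other, we obtain the larger class of ReLU-polynomials, or terms.

Formulae of fuzzy logic take values in $[0,1]$, so a comparison with terms requires a representation of reals by truth values. Heiman, Kuusisto and Turunen [9] bound the inputs and represent every input and output $x$ by $\mathrm{scale}_k(x)=\frac{k+x}{2k}$, for a large $k$. They translate rational terms of degree $d$ into $\mathrm{RPL}(\odot)_{\le d}$, the degree $d$ fragment of Rational Pavelka logic with product. They also state that the product-free logic $\mathrm{RPL}$ suffices for rational-weight networks.

We ask whether a better representation would allow weaker logics. An *encoding of width $m$* is any injection $e\colon[-k,k]\to[0,1]^m$. It may store precomputed functions of $x$, and it need not even be measurable. A tuple of terms is *expressible* in a logic if, on every bounded input range, there is an encoding under which formulae compute the codes of the outputs exactly from the codes of the inputs. As in [9], inputs and outputs share the encoding.

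Encodings do add power. For instance, $\mathrm{RPL}$ expresses $\mathrm{ReLU}(\sqrt2x+y)$ with width two, and also some terms of every degree. Our first theorem determines the gain for layers of neurons. Here $\mathrm{PL}$ is Pavelka logic, which has all real truth constants.

**Theorem 4.1.** *Let $N$ be a real-parameter neural network of depth $1$ in which every neuron has at least two non-zero weights. Let $W$ be its set of weights.*

1. *$N$ is expressible in $\mathrm{PL}$ with width $m$ if and only if $W$ consists of algebraic integers and $[\mathbb Q(W):\mathbb Q]\le m$. If all biases are zero, the same holds for $\mathrm{RPL}$.*
2. *$N$ is expressible in $\mathrm{RPL}$ if and only if $W$ consists of algebraic integers. The same holds for Łukasiewicz logic.*
3. *$N$ is expressible in $\mathrm{RPL}(\odot)_{\le1}$ if and only if $W$ consists of algebraic numbers.*

Thus $\mathrm{RPL}$ cannot express $\mathrm{ReLU}(\frac12x+\frac12y)$ with any width. This contradicts the product-free part of [9, Theorem 4.5]. For the linear scaling the failure is elementary, and we locate it in Remark 3.4. Theorem 4.1 shows that no other encoding restores the statement.

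Our second theorem shows that the degree bound in [9, Theorem 4.2] is optimal under all encodings, already for $x^d+y$.

**Theorem 4.4.** *Let $t$ be a term in $x_1,\dots,x_n$ that agrees with a polynomial of degree $d$ on a non-empty open subset of $\mathbb R^n$, and let $y$ be a new variable. If $t+y$ is expressible in $\mathrm{PL}(\odot)_{\le\delta}$, then $\delta\ge d$.*

Both theorems need the shared encoding, since otherwise $x/2$ or $x^d$ could be stored in the input code alone. For $d\ge1$, the next theorem removes this assumption for the degree $d$ polynomial
$$t_d=\sum_{\emptyset\ne S\subseteq\{1,\dots,d\}}\ \prod_{j\in S}x_{S,j}.$$

**Theorem 4.6.** *Let $d\ge1$ and $i>0$. Encode each variable of $t_d$ by its own map $[-i,i]\to[0,1]^m$, and encode the values of $t_d$ by any injection into $[0,1]^m$. Then no tuple of formulae of $\mathrm{PL}(\odot)_{\le d-1}$ computes the output code from the input codes on all inputs from $[-i,i]$.*

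The results for shared encodings are collected in Table 1.

| Object | Logic | Expressible exactly when |
|---|---|---|
| layer as in Theorem 4.1 | Łukasiewicz, $\mathrm{RPL}$, $\mathrm{PL}$ | the weights are algebraic integers |
| layer as in Theorem 4.1 | $\mathrm{RPL}(\odot)_{\le1}$ | the weights are algebraic |
| $t+y$, with $t$ a rational polynomial not containing $y$ | $\mathrm{RPL}(\odot)_{\le\delta}$, $\delta\ge1$ | $t$ has degree at most $\delta$ |

*Table 1: Expressibility when the encoding and its width are unrestricted.*

All three lower bounds start in the same way. A formula has finitely many polynomial pieces, so it colours the inputs by the piece used on their codes. A nilpotent version of van der Waerden's theorem gives a large algebraic configuration of one colour. On that configuration the encoding satisfies exact functional equations, however irregular it is elsewhere.

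**Related work**

Formulae of Łukasiewicz logic define the continuous piecewise linear functions $[0,1]^n\to[0,1]$ with integer coefficients [12]. Non-integer weights have been handled by adding connectives for division or scalar multiplication [1, 7, 18], or by defining values implicitly through side conditions [13]. We keep the logic and its ordinary evaluation fixed and vary the representation of numbers.

Arbitrary injections into finite powers are the basis of Walsberg's trace definability [16]. He uses Zarankiewicz-type bounds to show that semilinear structures do not trace define infinite fields [15], a qualitative relative of our separation of degrees one and two. He also shows that finite extensions of the scalars give trace equivalent ordered vector spaces [17, Proposition 4.10]. Our upper bound uses the same classical device of expanding scalars in a basis. Trace definability concerns definable relations, so it does not see the obstruction to halving, whose graph is $2w=x$.

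Bacik [2, 3] studies injective embeddings of functions into a single polynomial over a commutative ring. He shows by an alternating sum that $d$-ary conjunction needs degree $d$ [3, Theorem 4], and the last step in our proof of Theorem 4.6 is that argument. For piecewise polynomials, no fixed finite set of inputs gives an obstruction, since each input can have its own piece. The work lies in finding a copy of conjunction inside one piece.

The colouring theorem we use is Leibman's [11]; see also [4, 10]. The proof of Theorem 4.4 also borrows the standard treatment of the Levi-Civita functional equation by translation-invariant spaces [14], and the use of degree growth under iteration from algebraic dynamics [8].

## 2 Preliminaries

An **algebraic integer** is a root of a monic polynomial over $\mathbb Z$. A rational algebraic integer is an integer. For $W\subseteq\mathbb R$, we write $\mathbb Q(W)$ for the field generated by $W$. An **open box** is a product of non-empty bounded open intervals. A **colouring** is a function with finite range.

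### 2.1 Neural networks and ReLU-polynomials

**Terms** are built from variables and real constants using $+$, $\cdot$ and $\mathrm{ReLU}$. We identify a term with the function it defines.

A **neural network** of depth $0$ is a tuple of distinct variables. Given a network $(y_1,\dots,y_\ell)$ of depth $D$, a network of depth $D+1$ is a tuple of **neurons** $\mathrm{ReLU}(\sum_s\lambda_sy_s+b)$. Each neuron has its own real **weights** $\lambda_s$ and real **bias** $b$.

### 2.2 Logics

The formulae of $\mathrm{PL}(\odot)$ are given by
$$\varphi::=\overline r\mid p\mid\varphi\to_L\varphi\mid\varphi\odot\varphi,$$
where $r\in[0,1]$ and $p$ is a proposition symbol. The constant $\overline r$ has value $r$. On truth values $u,v$, the two connectives give $\min\{1,1-u+v\}$ and $uv$. The usual abbreviations $\neg_L$, $\oplus$, $\ominus$ and $\vee$ use only $\to_L$ and $\overline0$. They give $1-u$, $\min\{1,u+v\}$, $\max\{0,u-v\}$ and $\max\{u,v\}$.

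Omitting $\odot$ gives $\mathrm{PL}$. Allowing only rational constants gives $\mathrm{RPL}(\odot)$ and $\mathrm{RPL}$. **Łukasiewicz logic** has only $\overline0$ and $\to_L$.

Constants have **degree** $0$ and proposition symbols have degree $1$. The connective $\to_L$ takes the maximum of degrees, and $\odot$ takes their sum. The subscript $\le\delta$ restricts a logic to formulae of degree at most $\delta$. The fragments of $L\Pi\frac12$ in [9] define the same functions as their $\mathrm{RPL}$ counterparts [9, Section 3.2], so our results apply to them as well.

We regard an $m$-tuple $\Phi$ of formulae in $n$ proposition symbols as a map $[0,1]^n\to[0,1]^m$.

**Lemma 2.1.** *For every tuple $\Phi$ of formulae of $\mathrm{PL}(\odot)_{\le\delta}$, there are finitely many polynomial maps of degree at most $\delta$, called **pieces**, such that $\Phi$ agrees at each point with one of them. For $\mathrm{PL}$, the pieces can be taken of the form $v\mapsto Av+c$ with $A$ an integer matrix. For $\mathrm{RPL}(\odot)_{\le1}$, the same holds with $A$ rational.*

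*Proof.* For a single formula, use induction. If $F$ and $G$ range over the pieces of $\varphi$ and $\psi$, take $1$ and all $1-F+G$ for $\varphi\to_L\psi$, and all $FG$ for $\varphi\odot\psi$. For a tuple, take all tuples of pieces. ∎

## 3 Equivalence

In this section, we define expressibility under encodings and compare it with the scaled equivalence of [9].

### 3.1 Encoded equivalence

**Definition 3.1.** Let $T$ be a tuple of terms in $x_1,\dots,x_n$, let $\mathcal L$ be a logic and let $i>0$. We say that $T$ is **expressible in $\mathcal L$ with width $m$ on $[-i,i]$** if there exist

- a number $k\ge i$ such that every term of $T$ maps $[-i,i]^n$ into $[-k,k]$,
- an injection $e\colon[-k,k]\to[0,1]^m$, and
- for each $t$ in $T$, an $m$-tuple $\Phi_t$ of formulae of $\mathcal L$ in $mn$ proposition symbols,

such that
$$\Phi_t(e(x_1),\dots,e(x_n))=e(t(x_1,\dots,x_n))\qquad\text{for all }x_1,\dots,x_n\in[-i,i].$$
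We omit the interval if this holds for every $i>0$, where $k$, $e$ and the formulae may depend on $i$. We say that $T$ is **expressible in $\mathcal L$** if for every $i>0$ it holds for some $m$.

The width can always be increased by padding codes with zeros.

**Example 3.2.** Let $t=\mathrm{ReLU}(\sqrt2x+y)$. Then $\sqrt2t=\mathrm{ReLU}(2x+\sqrt2y)$. Hence $(t,\sqrt2t)$ is obtained from $(x,\sqrt2x)$ and $(y,\sqrt2y)$ with integer weights. After scaling, this expresses $t$ in $\mathrm{RPL}$ with width two (see Appendix B.1).

**Example 3.3.** Suppose that $t(t(x))=0$ for all $x$. For large $\kappa$, the encoding $e(x)=(\mathrm{scale}_\kappa(x),\mathrm{scale}_\kappa(t(x)))$ and the formulae $(p_2,\overline{1/2})$ express $t$ in $\mathrm{RPL}$. This applies to $\mathrm{ReLU}(-x/2)$ and to $-\mathrm{ReLU}(x)^d$. So we cannot drop the second non-zero weight in Theorem 4.1 or the summand $y$ in Theorem 4.4.

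### 3.2 Scaled equivalence

The $(i,k)$-equivalence of [9] is the case $m=1$, $e=\mathrm{scale}_k$. Proposition symbols that correspond to no input can be replaced there by $\overline{1/2}$.

**Remark 3.4.** A formula that is $(i,k)$-equivalent to $\mathrm{ReLU}(x/2)$ has slope $\frac12$ on an interval, because the input and the output are scaled by the same factor. By Lemma 2.1, it is not a formula of $\mathrm{RPL}$. Thus [9, Theorem 4.5] fails for $\mathrm{RPL}$ and for $L\Pi\frac12(\odot^-,\to_P^-)$.

The gap is in [9, Lemma E.9], where an $(i,kD)$-equivalence is applied to inputs scaled by $\mathrm{scale}_k$. That argument does give a translation with inputs scaled by $\mathrm{scale}_{kD}$ and the output by $\mathrm{scale}_k$. The characterisations by logics with product are not affected.

## 4 Lower bounds

In this section, we state the results and outline their proofs. The complete proofs are in the appendices.

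### 4.1 Lower bounds for neural networks

**Theorem 4.1.** *Let $N$ be a real-parameter neural network of depth $1$ in which every neuron has at least two non-zero weights. Let $W$ be its set of weights.*

1. *$N$ is expressible in $\mathrm{PL}$ with width $m$ if and only if $W$ consists of algebraic integers and $[\mathbb Q(W):\mathbb Q]\le m$. If all biases are zero, the same holds for $\mathrm{RPL}$.*
2. *$N$ is expressible in $\mathrm{RPL}$ if and only if $W$ consists of algebraic integers. The same holds for Łukasiewicz logic.*
3. *$N$ is expressible in $\mathrm{RPL}(\odot)_{\le1}$ if and only if $W$ consists of algebraic numbers.*

*Proof.* (Sketch) The upper bounds generalise Example 3.2 and hold for all networks of every depth. For the lower bounds, we find a grid on which the increments of the encoding are additive. For each weight $\lambda$, multiplication by $\lambda^2$ and by $\lambda^3$ acts on these increments through $m\times m$ matrices over $\mathbb Z$ or $\mathbb Q$. We then apply the Cayley–Hamilton theorem. See Appendix B. ∎

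When the biases are zero, the lower bound in Appendix B.2 holds on every interval. This gives the first corollary.

**Corollary 4.2.** *For all $i>0$ and $m\ge1$, the neuron $\mathrm{ReLU}(\frac12x+\frac12y)$ is not expressible in $\mathrm{PL}$ with width $m$ on $[-i,i]$.*

**Corollary 4.3.** *Let $W\subseteq\mathbb R$. All neural networks with weights in $W$ are expressible in $\mathrm{PL}$ with width $m$ if and only if $W$ consists of algebraic integers and $[\mathbb Q(W):\mathbb Q]\le m$.*

*Proof.* Sufficiency is Lemma B.1. For necessity, apply Theorem 4.1 to the layer $(\mathrm{ReLU}(\lambda x+\lambda y))_{\lambda\in W'}$ for each non-empty finite $W'\subseteq W\setminus\{0\}$. ∎

### 4.2 Lower bounds for ReLU-polynomials

**Theorem 4.4.** *Let $t$ be a term in $x_1,\dots,x_n$ that agrees with a polynomial of degree $d$ on a non-empty open subset of $\mathbb R^n$, and let $y$ be a new variable. If $t+y$ is expressible in $\mathrm{PL}(\odot)_{\le\delta}$, then $\delta\ge d$.*

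*Proof.* (Sketch) We iterate $t+y$ for $L$ steps inside a configuration of one colour. The true degree grows to $d^L$, while the degree of the simulation is at most $\delta^L$. The summand $y$ forces the translates of the encoding to span a space of bounded dimension. This implies that the two degrees differ by a factor bounded independently of $L$. See Appendix C. ∎

Combining the theorem with [9, Lemma D.1] gives the exact degree.

**Corollary 4.5.** *Let $t$ be a rational polynomial of degree $d\ge1$ not containing $y$. The least $\delta$ for which $t+y$ is expressible in $\mathrm{RPL}(\odot)_{\le\delta}$ is $d$, and the linear scaling attains it.*

**Theorem 4.6.** *Let $d\ge1$ and $i>0$. Encode each variable of $t_d$ by its own map $[-i,i]\to[0,1]^m$, and encode the values of $t_d$ by any injection into $[0,1]^m$. Then no tuple of formulae of $\mathrm{PL}(\odot)_{\le d-1}$ computes the output code from the input codes on all inputs from $[-i,i]$.*

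*Proof.* (Sketch) We find a $d$-dimensional cube of inputs, all using the same piece, on which $t_d$ is constant except at one vertex. The alternating sum of the output codes over the cube is non-zero, but it vanishes for a piece of degree below $d$. See Appendix D. ∎

## 5 Conclusion

Under injective encodings shared by inputs and outputs, the product-free logics handle exactly the algebraic integers as weights. Hence $\mathrm{RPL}(\odot)_{\le1}$ cannot be replaced by $\mathrm{RPL}$ in the characterisation of rational-weight networks. In the characterisation of ReLU-polynomials of degree $d$, the degree of the logic cannot be lowered, even with separate encodings.

Our results concern exact simulation with one code per real. We leave open what happens when a real may have many codes, and how long the formulae must be on inputs of bounded precision. It would also be interesting to classify the individual deep networks expressible in $\mathrm{RPL}$, where non-integral weights in different layers may cancel.

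## References

[1] P. Amato, A. Di Nola and B. Gerla. Neural networks and rational McNaughton functions. *J. Mult.-Valued Logic Soft Comput.* 11, 2005.

[2] R. Bacik. Embedding finite functions into low-degree polynomial functions over commutative rings. arXiv:2606.09045.

[3] R. Bacik. Unary maps are restrictions of linear maps and $k$-ary maps are restrictions of homogeneous maps. arXiv:2611.29718.

[4] V. Bergelson and A. Leibman. Topological multiple recurrence for polynomial configurations in nilpotent groups. *Adv. Math.* 175, 2003.

[5] C. C. Chang and H. J. Keisler. *Model Theory*. Third edition, North-Holland, 1990.

[6] G. Everest, A. van der Poorten, I. Shparlinski and T. Ward. *Recurrence Sequences*. AMS, 2003.

[7] A. Di Nola, B. Gerla and I. Leuştean. Adding real coefficients to Łukasiewicz logic: an application to neural networks. *WILF*, 2013.

[8] S. Friedland and J. Milnor. Dynamical properties of plane polynomial automorphisms. *Ergodic Theory Dynam. Systems* 9, 1989.

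[9] D. Heiman, A. Kuusisto and E. Turunen. Neural networks as fuzzy logic formulas. arXiv:2605.03064.

[10] J. H. Johnson and F. K. Richter. Revisiting the nilpotent polynomial Hales–Jewett theorem. arXiv:1607.05320.

[11] A. Leibman. Multiple recurrence theorem for nilpotent group actions. *Geom. Funct. Anal.* 4, 1994.

[12] R. McNaughton. A theorem about infinite-valued sentential logic. *J. Symbolic Logic* 16, 1951.

[13] S. Preto and M. Finger. A polynomial-size logical twin for neural networks. arXiv:2611.01146.

[14] L. Székelyhidi. *Convolution Type Functional Equations on Topological Abelian Groups*. World Scientific, 1991.

[15] E. Walsberg. Notes on trace equivalence. arXiv:2101.12194.

[16] E. Walsberg. Trace definability I: preservation and characterizations. arXiv:2504.05566.

[17] E. Walsberg. Trace definability II: model-theoretic linearity. arXiv:2605.12323.

[18] Y. Zhang and H. Bölcskei. Extracting formulae in many-valued logic from deep neural networks. arXiv:2401.12113.

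## A Monochromatic configurations

In this section, we prove the lemma behind all three lower bounds. We use the colouring form of Leibman's theorem [11]; see also [4] and [10, Theorem A and Remark 2.4].

**Theorem A.1** (Leibman). *Let $\Gamma$ be a nilpotent group. Let $g_1,\dots,g_r$ be sequences in $\Gamma$, each of the form $\ell\mapsto S_1^{P_1(\ell)}\cdots S_s^{P_s(\ell)}$, where the $S_j$ belong to $\Gamma$ and the $P_j$ are integer polynomials with $P_j(0)=0$. For every colouring of $\Gamma$, there are $\gamma\in\Gamma$ and an integer $\ell\ge1$ such that $\gamma,g_1(\ell)\gamma,\dots,g_r(\ell)\gamma$ have the same colour.*

To obtain infinite configurations, we pass to an ultrapower $\mathbb R^*$ of $\mathbb R$ by a non-principal ultrafilter on $\mathbb N$. Every set $B\subseteq\mathbb R^n$ extends to a set $B^*$, and functions extend likewise and keep their names. We use two standard facts [5].

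- First-order statements are preserved. In particular, identities remain valid, injections remain injective and colourings gain no new colours.
- $\mathbb R^*$ is countably saturated: countably many first-order conditions on a tuple have a common solution whenever every finite subfamily does.

**Lemma A.2.** *Let $\chi$ be a colouring of an open box $B\subseteq\mathbb R^n$, and let $K$ be a countable subfield of $\mathbb R$. There are $a\in B^*$ and a positive $h\in\mathbb R^*$ such that*
$$\prod_{j=1}^n\bigl(a_j+hK[h,a_1,\dots,a_{j-1}]\bigr)$$
*is a subset of $B^*$ on which $\chi$ is constant.*

*Proof.* A *pattern* is a tuple $q=(q_1,\dots,q_n)$ of polynomials $q_j\in K[z,x_1,\dots,x_{j-1}]$. For $h\in\mathbb R^*$, define a map $T_{q,h}$ on $(\mathbb R^*)^n$ by
$$T_{q,h}(x)_j=x_j+h\,q_j(h,x_1,\dots,x_{j-1}).$$
We need $a\in B^*$ and $h>0$ such that $T_{q,h}(a)$ lies in $B^*$ and has the colour of $a$, for every pattern $q$. There are countably many patterns, so by saturation it suffices to treat finitely many.

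Fix a positive infinitesimal $\varepsilon$. For each of the patterns, write $zq_j=\sum_{\nu\ge1}z^\nu q_{j,\nu}(x_1,\dots,x_{j-1})$. Let $S_{q,j,\nu}$ be the bijection that adds $\varepsilon^\nu q_{j,\nu}(x_1,\dots,x_{j-1})$ to coordinate $j$ and fixes the other coordinates. Let $\Gamma$ be the group generated by these finitely many maps. For every integer $\ell$,
$$T_{q,\ell\varepsilon}=\Bigl(\prod_\nu S_{q,1,\nu}^{\,\ell^\nu}\Bigr)\circ\cdots\circ\Bigl(\prod_\nu S_{q,n,\nu}^{\,\ell^\nu}\Bigr),$$
since the right-hand side changes the coordinates from last to first. These sequences have the form required in Theorem A.1.

Next we show that $\Gamma$ is nilpotent. Choose positive integers $w_1,\dots,w_n$ successively so that, when each $x_l$ is given degree $w_l$, every $q_{j,\nu}$ has degree less than $w_j$. Substituting a generator into a monomial then changes it only by terms of smaller degree. Hence $\Gamma$ acts by unitriangular matrices on the finite-dimensional space of polynomials over $\mathbb R^*$ of degree at most $\max_jw_j$. The action is faithful because this space contains every $x_j$. So $\Gamma$ is nilpotent.

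Finally, fix $o\in B$. The generators and their inverses move points with finite coordinates only infinitesimally, so $\gamma(o)\in B^*$ for all $\gamma\in\Gamma$. Colour $\gamma$ by $\chi(\gamma(o))$, and take $\gamma$ and $\ell$ from Theorem A.1. Then $a=\gamma(o)$ and $h=\ell\varepsilon$ are as required. ∎

## B Proof of Theorem 4.1

Throughout this section, $\Lambda$ is $\mathbb Z$ or $\mathbb Q$. A real is *integral over $\Lambda$* if it is a root of a monic polynomial over $\Lambda$.

### B.1 The upper bounds

**Lemma B.1.** *Let $N$ be a neural network of any depth, with set of weights $W$.*

1. *If $W$ consists of algebraic integers, then $N$ is expressible with width $[\mathbb Q(W):\mathbb Q]$ in $\mathrm{PL}$, and also in $\mathrm{RPL}$ if all biases are zero. It is expressible with some width in Łukasiewicz logic.*
2. *If $W$ consists of algebraic numbers, then $N$ is expressible in $\mathrm{RPL}(\odot)_{\le1}$.*

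*Proof.* Take $\Lambda=\mathbb Z$ in the first case and $\Lambda=\mathbb Q$ in the second. The ring $\Lambda[W]$ is a free $\Lambda$-module of rank $m=[\mathbb Q(W):\mathbb Q]$. Choose a basis $\omega_1,\dots,\omega_m$, and change signs so that every $\omega_j$ is positive. For $\lambda\in W$, write $\omega_j\lambda=\sum_lc_{jl}(\lambda)\omega_l$ with $c_{jl}(\lambda)\in\Lambda$. Then
$$\omega_j\,\mathrm{ReLU}\Bigl(\sum_s\lambda_sy_s+b\Bigr)=\mathrm{ReLU}\Bigl(\sum_{s,l}c_{jl}(\lambda_s)\,\omega_ly_s+\omega_jb\Bigr).$$
By induction on depth, for every output neuron $t$ we obtain an expression for $\omega_jt$ in the scaled inputs $\omega_lx_s$ and the constants $0$ and $\omega_lb$, where $b$ ranges over the biases. It uses addition, negation and $\mathrm{ReLU}$, together with division by positive integers if $\Lambda=\mathbb Q$.

Fix $i>0$, and let $k\ge i$ bound the absolute values of the outputs on inputs from $[-i,i]$. Choose $\kappa\ge k\max_j\omega_j$ so large that all subexpressions stay in $[-\kappa/2,\kappa/2]$ on these inputs. Define an injection on $[-k,k]$ by
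$$e(x)=(\mathrm{scale}_\kappa(\omega_1x),\dots,\mathrm{scale}_\kappa(\omega_mx)).$$
Say that a formula *represents* $u$ if its value is $\mathrm{scale}_\kappa(u)=\frac12+\frac u{2\kappa}$. If $\varphi$ and $\psi$ represent $u,v\in[-\kappa/2,\kappa/2]$, then

- $(\varphi\ominus\overline{1/4})\oplus(\psi\ominus\overline{1/4})$ represents $u+v$, as in [9, Appendix C];
- $\neg_L\varphi$ represents $-u$;
- $\varphi\vee\overline{1/2}$ represents $\mathrm{ReLU}(u)$;
- $(\varphi\odot\overline{1/q})\oplus\overline{(q-1)/(2q)}$ represents $u/q$ for a positive integer $q$.

This translates the expressions into formulae, which belong to $\mathrm{PL}$ when $\Lambda=\mathbb Z$. The only possibly irrational constants are the numbers $\mathrm{scale}_\kappa(\omega_lb)$, and these equal $\frac12$ when $b=0$.

Any finite set of truth constants can be eliminated by appending them to every code. The formulae read them from the code of the first input and copy them to the output. For $\Lambda=\mathbb Z$, eliminating all constants gives formulae of Łukasiewicz logic. For $\Lambda=\mathbb Q$, we eliminate the irrational ones. Every product still has a rational constant as a factor, so the formulae belong to $\mathrm{RPL}(\odot)_{\le1}$. ∎

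### B.2 The lower bounds

**Lemma B.2.** *Let $N$ and $W$ be as in Theorem 4.1, and let $(\mathcal L,\Lambda)$ be $(\mathrm{PL},\mathbb Z)$ or $(\mathrm{RPL}(\odot)_{\le1},\mathbb Q)$. There is $i>0$ with the following property: if $N$ is expressible in $\mathcal L$ with width $m$ on $[-i,i]$, then every weight is integral over $\Lambda$ and $[\mathbb Q(W):\mathbb Q]\le m$. If all biases are zero, every $i>0$ has this property.*

*Proof.* Let $U=\,]0,1[$. For each non-zero $\lambda\in W$, fix a neuron with weight $\lambda$ at one input and a non-zero weight $\mu$ at another. Let $b$ be its bias. Given $x,w\in U$, assign $x$ and $(w-\lambda x-b)/\mu$ to these two inputs, and $0$ to the others. The neuron then outputs $w$. Choose $i$ so large that all these inputs lie in $[-i,i]$. If the biases are zero, we can instead achieve this for any given $i$ by shrinking $U$ towards $0$.

Suppose that $e$ is an encoding of width $m$ under which $N$ is expressed on $[-i,i]$. By Lemma 2.1,
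$$e(w)=A\,e(x)+A'\,e\Bigl(\frac{w-\lambda x-b}{\mu}\Bigr)+c,\tag{1}$$
where $A\in\Lambda^{m\times m}$ and the triple $\chi_\lambda(x,w)=(A,A',c)$ ranges over a finite set.

Colour $(x_1,x_2,x_3)\in U^3$ by the list of all $\chi_\lambda(x_\alpha,x_\beta)$ with $\lambda\in W\setminus\{0\}$ and $\alpha\ne\beta$. Let $K=\mathbb Q(W)$. Lemma A.2 gives $a_1,a_2,a_3$ and $h>0$ such that the colour is constant on $\prod_\alpha(a_\alpha+hK)$. Define
$$D_\alpha\colon K\to(\mathbb R^*)^m,\qquad D_\alpha(p)=e(a_\alpha+hp)-e(a_\alpha).$$
Each $D_\alpha$ is injective, and $D_\alpha(0)=0$.

Fix $\lambda$ and $\alpha\ne\beta$. For $p,q\in K$, consider the two pairs
$$(x,w)=(a_\alpha+hp,\ a_\beta+h(q+\lambda p))\qquad\text{and}\qquad(x,w)=(a_\alpha,\ a_\beta+hq).$$
They have the same value of $w-\lambda x$. They also have the same triple, which does not depend on $p$ or $q$. Subtracting the two instances of (1) gives
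$$D_\beta(q+\lambda p)-D_\beta(q)=A_{\lambda\alpha\beta}D_\alpha(p)$$
for a fixed matrix $A_{\lambda\alpha\beta}\in\Lambda^{m\times m}$. Taking $q=0$, we get
$$D_\beta(\lambda p)=A_{\lambda\alpha\beta}D_\alpha(p).\tag{2}$$
Therefore $D_\beta(q+\lambda p)=D_\beta(q)+D_\beta(\lambda p)$. Since $\lambda K=K$, the map $D_\beta$ is additive, and hence $\mathbb Q$-linear.

Let $R$ be the set of those $\theta\in K$ for which some $M\in\Lambda^{m\times m}$ satisfies $D_1(\theta p)=MD_1(p)$ for all $p\in K$. It is a subring of $K$ containing $\Lambda$. Applying (2) along the cycles $1\to2\to1$ and $1\to2\to3\to1$ shows that $\lambda^2,\lambda^3\in R$ for every $\lambda\in W$.

Let $\theta\in R$ have the matrix $M$, and let $f$ be the characteristic polynomial of $M$. By the Cayley–Hamilton theorem,
$$D_1(f(\theta))=f(M)D_1(1)=0.$$
Injectivity gives $f(\theta)=0$. Thus every element of $R$ is a root of a monic polynomial of degree $m$ over $\Lambda$. In particular, every $\lambda^2$ is integral over $\Lambda$, and so is every $\lambda$.

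It follows that $K$ is a number field. The $\mathbb Q$-span of $R$ is a subring of $K$ containing $\mathbb Q$, so it is a field. It contains every non-zero weight $\lambda=\lambda^3/\lambda^2$, and therefore equals $K$. Hence some positive integer multiple of a primitive element of $K$ lies in $R$, which gives $[K:\mathbb Q]\le m$. ∎

Łukasiewicz logic and $\mathrm{RPL}$ are contained in $\mathrm{PL}$, so Lemmas B.1 and B.2 prove all parts of Theorem 4.1. ∎

## C Proof of Theorem 4.4

### C.1 Exponential polynomials

Let $\Omega$ be an algebraic closure of $\mathbb R^*$. An **exponential polynomial** is a sequence $\mathbb Z\to\Omega$ of the form $p\mapsto\sum_zq_z(p)z^p$, where the sum is finite, the $z\in\Omega^\times$ are distinct and the $q_z$ are polynomials. This representation is unique (see, e.g., [6]). The elements $z$ with $q_z\ne0$ are its **bases**.

Let $\mathcal E_c$ be the vector space of exponential polynomials in which every $q_z$ has degree at most $c$. It contains the constants and is closed under the substitution $p\mapsto Mp$ for positive integers $M$. Moreover, $\mathcal E_c\cdot\mathcal E_{c'}\subseteq\mathcal E_{c+c'}$.

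**Lemma C.1.** *Let $D\ge2$, and let $X_1,\dots,X_D$ be commuting invertible matrices over $\Omega$ of size at most $s$, where $X_D$ has infinite order. If every entry of $X(p)=\prod_{\nu=1}^DX_\nu^{p^\nu}$ belongs to $\mathcal E_c$, then $D\le sc$.*

*Proof.* The eigenvalues of the $X_\nu$ and the bases of the entries of $X(p)$ generate a finitely generated subgroup of $\Omega^\times$. Let $M$ be the order of its torsion subgroup. Its $M$-th powers form a free abelian group $H$ of finite rank. Replacing $p$ by $Mp$ and $X_\nu$ by $X_\nu^{M^\nu}$ preserves the hypotheses. We may therefore assume that all eigenvalues and bases lie in $H$.

Order $H$ lexicographically with respect to a basis. For a non-zero exponential polynomial $f$ with bases in $H$, let $\operatorname{top}(f)$ be its largest base. Then $\operatorname{top}(fg)=\operatorname{top}(f)\operatorname{top}(g)$, and shifting the argument of $f$ does not change $\operatorname{top}(f)$.

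Since the $X_\nu$ commute, a change of basis makes them simultaneously block diagonal, with each block upper triangular and constant on its diagonal. The new entries of $X(p)$ are linear combinations of the old ones. Fix a block, and write $X_\nu=z_\nu U_\nu$ on it, where $z_\nu\in H$ and the $U_\nu$ are commuting unipotent matrices. The diagonal entry
$$\phi(p)=\prod_\nu z_\nu^{p^\nu}$$
is a non-zero exponential polynomial with bases in $H$.

We claim that $z_\nu=1$ for all $\nu\ge2$. Otherwise, let $\nu\ge2$ be the largest index with $z_\nu\ne1$. The $(\nu-1)$-st finite difference of $p^\nu$ is $\nu!\,p$ plus a constant, and that of each lower power is constant. Hence, for some $C\ne0$,
$$\prod_{l=0}^{\nu-1}\phi(p+l)^{(-1)^{\nu-1-l}\binom{\nu-1}{l}}=C\,\bigl(z_\nu^{\nu!}\bigr)^p.$$
The exponents on the left sum to zero. Clearing denominators and comparing largest bases gives $z_\nu^{\nu!}=1$. As $H$ is torsion-free, $z_\nu=1$, a contradiction.

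On our block we now have $X(p)=z_1^pU(p)$, where
$$U(p)=\exp\Bigl(\sum_\nu p^\nu\log U_\nu\Bigr).$$
Here $\exp$ and $\log$ are finite sums. The entries of $U(p)$ are polynomials in $p$. By uniqueness of representation, they have degree at most $c$. Consequently,
$$\sum_\nu p^\nu\log U_\nu=\log U(p)=\sum_{l=1}^{s-1}\frac{(-1)^{l+1}}{l}(U(p)-I)^l$$
has degree at most $(s-1)c$. If $D>sc$, then $\log U_D=0$ and $z_D=1$ on every block. So $X_D=I$, contrary to its infinite order. ∎

### C.2 The degree bound

We now prove Theorem 4.4. Formulae of degree $0$ are constant and $t+y$ is not, so $\delta\ge1$. We may therefore assume $d\ge2$.

**The colouring.** Let $t$ agree with a polynomial $Q$ of degree $d$ on the open box $B=U_1\times\dots\times U_n$, and put $U=U_1\cup\dots\cup U_n$. As $Q$ is non-constant, $Q(B)$ contains a non-empty open interval $J$. Choose any map $\tau\colon J\to B$ with $Q(\tau(u))=u$.

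Choose $i$ so large that $U\subseteq[-i,i]$ and $|w-Q(x)|\le i$ for all $w\in U$ and $x\in B$. Let $e$ be an encoding, of some width $m$, under which $t+y$ is expressed on $[-i,i]$. For $x\in B$, write $e(x)$ for the list of codes of its coordinates. By Lemma 2.1, for all $x\in B$ and $w\in U$ we can choose a piece $F=\chi(x,w)$, of degree at most $\delta$, with
$$e(w)=F\bigl(e(x),\,e(w-Q(x))\bigr).\tag{3}$$

Put $s=n\binom{m+\delta}{m}$, and fix an integer $L\ge1$. Consider the box $B^{L+1}\times J$ with coordinates $x_0,\dots,x_L,u$ in this order, where $x_j=(x_{j,1},\dots,x_{j,n})$. Colour it by the list of all pieces
$$\chi(x_{j-1},x_{j,l})\quad(1\le j\le L)\qquad\text{and}\qquad\chi(\tau(u),x_{j,l})\quad(0\le j\le L),$$
where $1\le l\le n$. Apply Lemma A.2, with $K$ generated by the coefficients of $Q$. We obtain a point $(a_0,\dots,a_L,b)$ and $h>0$. Define additive groups $G_0\subseteq\dots\subseteq G_L$ by
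$$G_j=hK[h,a_0,\dots,a_{j-1}],$$
where each $a_{j'}$ stands for all its coordinates. Each piece in the list stays the same as long as $x_{j,l}\in a_{j,l}+G_j$ for all $j,l$ and $u\in b+G_L$. Put
$$f_{j,l}(g)=e(a_{j,l}+g)\qquad(g\in G_j).$$

**The translates span a small space.** Let $V_j$ be the $\Omega$-vector space of functions on $G_j$ spanned by all translates of all coordinates of $f_{j,1},\dots,f_{j,n}$. For $g,g'\in G_j$, apply (3) with $x=\tau(b+g)$ and $w=a_{j,l}+g+g'$. This gives
$$f_{j,l}(g+g')=F\bigl(e(\tau(b+g)),\,e(a_{j,l}-b+g')\bigr),$$
where $F$ depends only on $j$ and $l$. As a function of $g'$, each coordinate is a linear combination of the $\binom{m+\delta}{m}$ monomials of degree at most $\delta$ in the coordinates of $e(a_{j,l}-b+g')$. These monomials do not depend on $g$. Hence $\dim V_j\le s$.

Translation defines a homomorphism $\rho_j\colon G_j\to\mathrm{GL}(V_j)$ by $(\rho_j(g)v)(g')=v(g+g')$. It has two properties.

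- It is injective. If $\rho_j(g)=I$, then $f_{j,1}(g)=f_{j,1}(0)$, so $g=0$ because $e$ is injective.
- Its matrix entries, as functions of $g$, belong to $V_j$. Indeed, evaluations at points span the dual of $V_j$, so every entry is a linear combination of functions $g\mapsto v(g+g')$ with $v\in V_j$.

**Curves of growing degree.** We claim that for each $j\le L$ there is a polynomial $\gamma_j(p)$ of degree exactly $d^j$, with coefficients in $G_j$ and constant term zero, such that
$$v\circ\gamma_j\in\mathcal E_{s\delta^j}\qquad\text{for all }v\in V_j.\tag{4}$$

For $j=0$, take $\gamma_0(p)=hp$. Then $v(hp)=(\rho_0(h)^pv)(0)$, which belongs to $\mathcal E_s$ by the Jordan normal form.

Suppose that $\gamma_{j-1}$ is given, and put $D=d^{j-1}$. Let $Q_d$ be the homogeneous part of $Q$ of degree $d$. A non-zero polynomial cannot vanish on a product of infinite sets, so there are positive integers $M_1,\dots,M_n$ with $Q_d(M_1^D,\dots,M_n^D)\ne0$. Define
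$$\xi(p)=\bigl(a_{j-1,l}+\gamma_{j-1}(M_lp)\bigr)_{l=1}^n,\qquad\gamma_j(p)=Q(\xi(p))-Q(a_{j-1}).$$
Expanding $Q$ at $a_{j-1}$ shows that $\gamma_j$ has coefficients in $G_j$, constant term zero and degree at most $dD$. If $g_*$ is the leading coefficient of $\gamma_{j-1}$, then the coefficient of $p^{dD}$ in $\gamma_j$ is $g_*^d\,Q_d(M_1^D,\dots,M_n^D)\ne0$.

Now fix $l$ and $g\in G_j$. Apply (3) with $x=\xi(p)$ and $w=a_{j,l}+\gamma_j(p)+g$ to get
$$f_{j,l}(\gamma_j(p)+g)=F\bigl(e(\xi(p)),\,e(a_{j,l}+g-Q(a_{j-1}))\bigr).$$
Neither the piece $F$ nor its last argument depends on $p$. By induction, the coordinates of $e(\xi(p))$ belong to $\mathcal E_{s\delta^{j-1}}$. Since $F$ has degree at most $\delta$, the coordinates of the left-hand side belong to $\mathcal E_{s\delta^j}$. This proves (4) for a spanning set of $V_j$, and the claim follows.

**Comparing degrees.** Write $\gamma_L(p)=\sum_{\nu=1}^{d^L}g_\nu p^\nu$, and put $X_\nu=\rho_L(g_\nu)$. These matrices commute. The last one has infinite order, because $\rho_L$ is injective, $G_L$ is torsion-free and $g_{d^L}\ne0$. By (4), every entry of
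$$\rho_L(\gamma_L(p))=\prod_\nu X_\nu^{p^\nu}$$
belongs to $\mathcal E_{s\delta^L}$. Lemma C.1 gives $d^L\le s^2\delta^L$. The number $s$ does not depend on $L$, so letting $L\to\infty$ yields $d\le\delta$. ∎

## D Proof of Theorem 4.6

Suppose that such formulae exist. Let $e_{S,j}$ be the input maps and let $e$ be the output injection. Colour each input in the open box with sides $]-i,i[$ by a piece that agrees with the formulae on its codes.

List the variables $x_{S,j}$ in order of decreasing $|S|$, and apply Lemma A.2 with $K=\mathbb Q$. We obtain a point $a$ and $h>0$. Let $R_S$ be the ring generated by $1$ and all $a_{T,j}$ with $|T|>|S|$. A single piece $F$, of degree at most $d-1$, is used on all inputs with $x_{S,j}\in a_{S,j}+hR_S$.

We choose increments $u_{S,j}\in hR_S$ by downward induction on $|S|$. For $S=\{1,\dots,d\}$, set $u_{S,j}=h$ for all $j$. For a smaller non-empty $S$, put
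$$c_S=\sum_{T\supsetneq S}\ \prod_{j\in S}u_{T,j}\prod_{j\in T\setminus S}a_{T,j}.$$
Then $c_S=h^{|S|}q_S$ for some $q_S\in R_S$. Set $u_{S,j}=-hq_S$ for the least $j\in S$, and $u_{S,j}=h$ for the other $j\in S$. Thus
$$\prod_{j\in S}u_{S,j}+c_S=0.\tag{5}$$

For $\eta\in\{0,1\}^d$, define an input by $x(\eta)_{S,j}=a_{S,j}+\eta_ju_{S,j}$. When $t_d(x(\eta))$ is expanded, the coefficient of $\prod_{j\in S}\eta_j$ is the left-hand side of (5) for every non-empty proper subset $S$. For the full set it is $h^d$. Therefore
$$t_d(x(\eta))=t_d(a)+h^d\,\eta_1\cdots\eta_d.$$
Since $e$ is injective,
$$\sum_{\eta\in\{0,1\}^d}(-1)^{d-\eta_1-\dots-\eta_d}\,e\bigl(t_d(x(\eta))\bigr)=e\bigl(t_d(a)+h^d\bigr)-e\bigl(t_d(a)\bigr)\ne0.\tag{6}$$

On the other hand, every $e(t_d(x(\eta)))$ is obtained by applying $F$ to the input codes. The code $e_{S,j}(x(\eta)_{S,j})$ depends only on $\eta_j$. Each monomial of $F$ has at most $d-1$ factors, so its value is independent of at least one $\eta_j$, and its alternating sum is zero. Hence the sum in (6) vanishes, a contradiction. ∎
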